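# When Does Mask Training Settle? Sharp Thresholds for Stochastic Masking of Random Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Masked Random Noise (FedMRN) lets a client learn its model update as a one-bit mask over seeded noise. However, the mask is trained with straight-through gradients, whose mean need not be the gradient of any objective. In this paper, we determine when this training settles on a smooth strongly convex loss. With $d$ parameters and condition number $\kappa$, the answer is governed by
$$D=d\Big(\frac{\kappa-1}{\kappa+1}\Big)^2 .$$
In the small-step limit, stochastic masking always settles if $D<1$. If the latent update is clipped after each step, it always settles if $D<2$. Both constants are optimal. Beyond them, $D$ counts degrees of freedom: compact invariant sets in the interior have dimension at most $D$, and every $k$-dimensional flow can be approximated once $D>k+1$. Additionally, we find the critical probability for progressive masking and show that the noise distribution matters. With signed masks, uniform noise raises the threshold to at least order $d^{1/4}$. No noise distribution gives a threshold on $\kappa$ that is independent of the dimension.

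## 1 Introduction

Federated learning trains a shared model from updates computed by many clients, and sending these updates is costly. FedMRN, proposed by S. Li et al. [1], reduces an update to a random seed and one bit per parameter. Its local training has four steps: (1) draw a noise vector, (2) sample a mask whose probabilities are set by a real-valued latent update, (3) compute the gradient at the masked noise, and (4) apply this gradient to the latent update as if no sampling had occurred. Steps (2)–(4) are repeated with the noise fixed, and a final mask is uploaded.

However, it is unclear whether this inner loop approaches any particular mask distribution. The analysis in [1] concerns the global model when the learning rate vanishes and the number of local steps is fixed, so each inner loop barely moves. The purpose of the method is to *learn* the mask, and this requires the loop to run.

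In this paper, we ask: **under the smoothness and strong convexity assumed in [1], when does mask training settle?** Gradient flow converges on every such loss. Mask training differs for two reasons. First, $h$ bit flips move a mask by Euclidean distance only $\sqrt h$. Smoothness therefore allows all $d$ bits to change the gradient in the same direction. Second, gradients are evaluated only at the vertices of a box, where being a gradient turns out to be a very weak constraint.

Our contributions are the following.

- We prove that stochastic masking settles if $D<1$, that is, if $\kappa<(\sqrt d+1)/(\sqrt d-1)$. Clipping the latent update extends this to $D<2$. Neither constant can be improved, even from the zero initialization of FedMRN.
- We determine, to within one, how many dimensions of arbitrary dynamics mask training can carry. In particular, it can be chaotic when $\kappa=1+O(d^{-1/2})$.
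- We show that progressive masking with probability $p$ guarantees a unique stationary point up to $p\sim 2/((\kappa-1)\sqrt d)$, and no further.
- We separate uniform from Bernoulli noise, and signed from binary masks. For every noise law and every $\kappa>1$, we also give a loss on which a constant fraction of the coordinates of the stochastic iteration oscillate forever.

## 2 Related Work

### 2.1 Straight-Through Training

The straight-through estimator [2] underlies BinaryConnect [3], which clips its latent weights. H. Li et al. [4] show that, on strongly convex losses, the averaged iterates of BinaryConnect reach an error floor that vanishes for quadratics. Shekhovtsov and Yanush [5] interpret latent-weight updates as projected gradient or mirror descent and give conditions for the estimator to be a descent direction. They also observe that the estimator changes when one adds a function vanishing on all masks. Lemma 3 quantifies this freedom.

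Instability and oscillation are known for deterministic quantizers [6, 7, 8], and [9] proves a sharp noise threshold for the signs to come to rest in a specific model. With stochastic masking the mean field is continuous, and on quadratic losses it is the true gradient. To our knowledge, no earlier work gives its convergence threshold over smooth strongly convex losses, or describes its dynamics inside the error floor.

### 2.2 Convergence and Complexity of Flows

Our proofs use several known ideas. The energy in Lemma 2 comes from the analysis of dual averaging [10, 11]. Bounding dimension by volume contraction is due to Douady and Oesterlé [12]. That area contraction forces a smooth flow to converge is due to Smith [13]; see also [14]. We give a short argument that covers the nonsmooth clipped flow.

Placing arbitrary dynamics on an attracting simplex goes back to Smale [15], and universality is also known for learning in games [16]. We build losses with Wells' extension theorem [17, 18], in the spirit of the interpolation-based counterexamples of [19]. The new point is that these upper and lower bounds meet for mask training.

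## 3 Methodology

### 3.1 Problem Formulation

Fix one client and one round. Let $F(x)$ be the local loss after adding the update $x\in\mathbb R^d$ to the global model. Let $n\in\mathbb R^d$ be the noise, with nonzero entries. Coordinate $j$ of the masked noise lies in $\{0,n_j\}$ for binary masks and in $\{-n_j,n_j\}$ for signed masks. These values are the endpoints of the sides of a box $B$. Let $\Pi$ denote clipping to $B$.

Given a latent update $u$, stochastic masking (*SM*) returns the random vertex $\mathcal S(u)$ of $B$ that has independent coordinates and mean $x=\Pi u$. This is Eqs. (6)–(8) of [1]. Local training is
$$u_{\tau+1}=u_\tau-\eta_\tau\nabla F(\mathcal S(u_\tau)),\qquad u_0=0. \tag{1}$$
Progressive masking (*PM*) masks each coordinate independently with probability $p$ and leaves the others at $x_j$. As in the theorems of [1], we first take $p=1$.

### 3.2 Mask Training as a Flow

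Let $V(x)=\mathbb E\nabla F(\mathcal S(x))$. The small-step limit of Eq. (1) is the **free flow**
$$\dot u=-V(x),\qquad x=\Pi u. \tag{2}$$
If $u$ is clipped after each step, as in [3], the limit is the **clipped flow**
$$\dot x\in -V(x)-N_B(x), \tag{3}$$
where $N_B$ is the normal cone. The two flows agree in the interior of $B$.

A point $x\in B$ is **stationary** if $\langle V(x),x'-x\rangle\ge0$ for all $x'\in B$, or equivalently if $x=\Pi(x-V(x))$. Such a point exists by Brouwer's theorem. A trajectory **settles** if every limit point of $x(t)$ is stationary. A convergent $x(t)$ has a stationary limit. Hence, if a trajectory does not settle, its mask distribution does not converge.

## 4 Convergence Analysis

This section gives the guarantees first and the matching constructions second. Proofs are deferred to the Appendix. We need one assumption.

**Assumption 1.** (Smooth and strongly convex.) $F$ is $L$-smooth and $\mu$-strongly convex.

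We put $\kappa=L/\mu$, $\theta=(\kappa-1)/(\kappa+1)$ and $D=\theta^2d$. Rescaling time, we take $L+\mu=2$. We do not use the relative-error Assumption 4 of [1], which fails for signed masks at the zero update.

**Theorem 1.** (Convergence.) *Let Assumption 1 hold. For every noise vector, either mask type and every initial point:*

*(a) If $D<1$, the stationary point is unique and both flows converge to it.*

*(b) If $D<2$, the clipped flow settles.*

*(c) Every compact invariant set in the interior of $B$ has Hausdorff dimension at most $D$.*

In the next two theorems, the noise is any vector in $\{-\alpha,\alpha\}^d$, the mask is of either type, and training starts at $u=0$.

**Theorem 2.** (Sharpness.)

*(a) For every $\Delta>1$ and all large $d$, there is a loss with $D\le\Delta$ on which the free flow does not settle.*

*(b) For every $\Delta>2$ and all large $d$, there is a loss with $D\le\Delta$ on which the clipped flow has no stationary limit point.*

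**Theorem 3.** (Universality.) *Let $f$ be a $C^1$ vector field on $\mathbb R^k$, and let $\Delta>k+1$ and $\epsilon>0$. For all large $d$, there are a loss with $D\le\Delta$, a number $\delta>0$, and a $k$-dimensional affine subspace $\mathcal A$ with an affine coordinate $z$, such that the following hold.*

*(a) The ball $\{\|z\|\le1\}\subset\mathcal A$ lies in the interior of $B$. On this ball the flow is tangent to $\mathcal A$ and reads $\dot z=\delta\tilde f(z)$, where $\|\tilde f-f\|_{C^1}\le\epsilon$.*

*(b) In the interior of $B$, the distance to $\mathcal A$ decays as $e^{-t}$.*

*(c) Extend $z$ to $\mathbb R^d$ by orthogonal projection. Under either flow, after some time $t_0$ and for as long as $\|z\|<1$, the trajectory from $u=0$ is interior and satisfies $\dot z=\delta\tilde f(z)+e(t)$, where $\|z(t_0)\|+\int\|e\|\,dt\le\epsilon$.*

**Proposition 1.** (Progressive masking.) *Replace $V$ by the mean gradient under PM with a fixed $p\in(0,1]$. If $\theta(p\sqrt d+\sqrt{1-p})<1$, the conclusion of Theorem 1(a) holds. If $\theta(p\sqrt d+1-p)>1$, then for binary masks and noise in $\{-\alpha,\alpha\}^d$ there is a loss with this $\theta$ such that the zero mask minimizes the loss, yet is unstable and is not the only stationary point.*

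**Remark 1.** For signed masks with Bernoulli noise, the box does not depend on the seed, so neither do the losses in Theorems 2 and 3. This is the setting of the theorems in [1]. For binary masks, these losses depend on the signs of the noise.

**Remark 2.** Hyperbolic sets survive $C^1$-small perturbations. Theorem 3 therefore gives attracting limit cycles for $D>3$ and horseshoes for $D>4$. By Theorem 1(c), no interior compact invariant set of dimension $k$ exists when $D<k$.

**Remark 3.** For fixed $\kappa>1$ and $d\to\infty$, both conditions in Proposition 1 give the critical value $p=(2+o(1))/((\kappa-1)\sqrt d)$. The linear schedule of [1] passes this value after an $O(d^{-1/2})$ fraction of its local steps.

## 5 Impact of the Noise Distribution

The experiments in [1] find little difference between noise distributions, and the two mask types are treated there as nearly equivalent. In the worst case, both choices matter. We now fix the loss before the noise is drawn.

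**Theorem 4.** (Random noise.) *Let the noise entries be i.i.d. and almost surely nonzero.*

*(a) Take signed masks and noise uniform on $[-\alpha,\alpha]$. For every loss with $D\le d^{1/4}/2500$, the conclusion of Theorem 1(a) holds with probability at least $1-e^{-2\sqrt d}$.*

*(b) Take binary masks and any symmetric noise law. For $\theta<1$, the loss*
$$F(x)=\frac12\|x\|^2-\frac{\theta}{3\sqrt d}\,\|x\|\sum_jx_j$$
*satisfies Assumption 1 with this $\theta$ and is minimized at $0$. If $D>81$, it has a second stationary point with probability at least $1-e^{-d/18}$.*

*(c) Take either mask type, any noise law and any $\kappa>1$. There are $c>0$ and, for all large $d$, a loss of condition number at most $\kappa$ with the following property. Run Eq. (1) with deterministic steps satisfying $\sum\eta_\tau=\infty$ and $\sum\eta_\tau^2\le c$. With probability at least $1-e^{-cd}$, at least $cd$ coordinates of $\Pi u_\tau$ have $\limsup-\liminf\ge c$.*

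**Remark 4.** For signed masks, the admissible $\kappa-1$ is of order $d^{-1/2}$ with Bernoulli noise and at least of order $d^{-3/8}$ with uniform noise. This separation is asymptotic, and we do not claim that $3/8$ is optimal. By part (b), binary masks gain at most a constant factor in the threshold for uniqueness.

## 6 Conclusion and Takeaways

In this paper, we showed that $D$ decides the worst-case behavior of mask training on strongly convex losses. The threshold for settling is $1$ for the update rule of FedMRN and $2$ with clipping. Each further unit of $D$ admits one more dimension of arbitrary dynamics.

The guarantees favor clipping the latent update and pairing signed masks with uniform noise. They are worst-case statements about the inner loop and do not dispute the accuracy reported in [1]. In particular, the oscillations in Theorem 2 are small, as is the constant in Theorem 4(c). The exact threshold for uniform noise and the effect of a time-varying $p$ remain open.

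# Appendix

## A Notations and General Lemmas

### A.1 Additional Notations

With $L+\mu=2$, Assumption 1 says exactly that $F=\frac12\|x\|^2-G$, where $\nabla G$ is $\theta$-Lipschitz. Hence
$$V(x)=x-\Psi(x),\qquad \Psi(x)=\mathbb E\nabla G(\mathcal S(x)).$$
The map $\Psi$ is a multilinear polynomial, and $x$ is stationary if and only if $x=\Pi\Psi(x)$.

Translations, coordinate reflections and the scaling $F\mapsto\alpha^{-2}F(\alpha\,\cdot)$ preserve $\kappa$ and both flows. For noise in $\{-\alpha,\alpha\}^d$ we may therefore take $B=[0,1]^d$. The initial point is then $0$ for binary masks and $\frac12\mathbf 1$ for signed masks. Symbols introduced inside a proof are local to it.

We use three known results.

**Extension** ([17]; [18, Theorem 3.4]). Let $g:E\to\mathbb R$ and $\Phi:E\to\mathbb R^d$, where $E\subset\mathbb R^d$. Suppose that for all $x,y\in E$,
$$g(y)-g(x)-\tfrac12\langle\Phi(x)+\Phi(y),y-x\rangle\le\tfrac\theta4\|x-y\|^2-\tfrac1{4\theta}\|\Phi(x)-\Phi(y)\|^2. \tag{4}$$
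Then some $G:\mathbb R^d\to\mathbb R$ with $\theta$-Lipschitz gradient has $G=g$ and $\nabla G=\Phi$ on $E$.

**Dimension** [12, 13]. Let $K$ be a compact invariant set of a $C^1$ vector field. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of the symmetric part of its Jacobian. If $\lambda_1+\dots+\lambda_j+s\lambda_{j+1}<0$ on $K$, where $0\le j<d$ and $0<s\le1$, then $\dim_HK\le j+s$.

**Projected flows** (see [20]). Eq. (3) defines a unique semiflow $\varphi_t$ on $B$, which is Lipschitz in $(t,x)$ for bounded $t$. The Euler maps $[\Pi\circ(I-V/m)]^m$ are uniformly Lipschitz and converge to $\varphi_1$.

### A.2 General Lemmas

The following lemmas are proved in Section G.

**Lemma 1.** *On $B$, each column of the Jacobian $\Psi'$ has norm at most $\theta$. Hence $\|\Psi'\|_F^2\le D$ and $\|\Psi(x)-\Psi(x')\|\le\theta\|x-x'\|_1$.*

**Lemma 2.** *Suppose that $x^*$ is stationary and that, for some $\nu>0$,*
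$$\langle V(x),x-x^*\rangle\ge\nu\|x-x^*\|^2\quad\text{for all }x\in B. \tag{5}$$
*Then $x^*$ is the only stationary point, and both flows converge to it.*

**Lemma 3.** *Let $\Phi:\{0,1\}^d\to[-\beta,\beta]^d$ be $\ell$-Lipschitz. Then $\Phi$ is the restriction of a gradient $\nabla G$ that is $(\ell+4\beta)$-Lipschitz on $\mathbb R^d$.*

For the last lemma, split the coordinates into $r$ blocks of size $b=\lfloor d/r\rfloor$ and fewer than $r$ spare coordinates. Let $N\in\mathbb N^r$ count the ones of a vertex in each block, and write $|N|=\sum_iN_i$.

**Lemma 4.** *Let $\phi:\mathbb N^r\to\mathbb R^r$ satisfy $\|\phi\|\le R$ and $\|\phi(N)-\phi(N')\|^2\le\Lambda^2\|N-N'\|_1$. There is a loss for which $\Psi_j=\mathbb E\phi_i(N)/b$ on block $i$ and $\Psi_j=1/d$ on the spare coordinates. It has $D\le r\Lambda^2+o(1)$ as $d\to\infty$ with $r,\Lambda,R$ fixed.*

For this loss, both flows preserve the set of points with $x_j=\lambda_i/b$ on block $i$. There the counts $N_i\sim\mathrm{Bin}(b,\lambda_i/b)$ are independent, and the field acting on $\lambda\in[0,b]^r$ is $\mathbb E\phi(N)-\lambda$.

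Our basic choice is $\phi^0(N)=N\,\mathbb 1\{|N|=1\}$. It has $\Lambda=1$, because its values are $0$ and the unit vectors, and $\|e_i-e_j\|^2=\|e_i-e_j\|_1$. We write $P(\lambda)=\mathbb E\phi^0(N)$, so $P_i=\Pr(N=e_i)$.

## B Proof of Theorem 1

**Part (a).** By Lemma 1, $\Psi$ is $\sqrt D$-Lipschitz. For a stationary $x^*$,
$$\langle V(x),x-x^*\rangle\ge\langle V(x)-V(x^*),x-x^*\rangle\ge(1-\sqrt D)\|x-x^*\|^2,$$
and Lemma 2 applies.

**Part (c).** The Jacobian of $-V$ is $\Psi'-I$. By Lemma 1 and the Cauchy–Schwarz inequality, the eigenvalues of its symmetric part satisfy
$$\lambda_1+\dots+\lambda_j+s\lambda_{j+1}\le\sqrt{(j+s)D}-(j+s). \tag{6}$$
This is negative whenever $j+s>D$, so the dimension bound applies.

**Part (b).** Put $\gamma=2-\sqrt{2D}>0$. The area of a Lipschitz surface $\Sigma$ is $\int\|\partial_1\Sigma\wedge\partial_2\Sigma\|$. By Eq. (6), the map $I-V/m$ multiplies areas by at most $1-\gamma/m+O(m^{-2})$. The 1-Lipschitz map $\Pi$ does not increase areas. Area is lower semicontinuous under uniform limits of uniformly Lipschitz maps, since their $2\times2$ minors converge weakly. Hence $\varphi_1$ multiplies areas by at most $e^{-\gamma}$.

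Fix a trajectory and a smooth 1-form $\omega$. We claim that
$$\sup_T\Big|\int_{x([0,T])}\omega\Big|<\infty. \tag{7}$$
Close the arc $x([0,T])$ with a straight chord to obtain a loop $\Gamma$. For an integer $i$, consider the cylinder swept by $\varphi_t\Gamma$ for $0\le t\le i$.

The arc slides along its own trajectory and sweeps zero area. During $0\le t\le1$, the chord sweeps an area at most $C$, independently of $T$. By area contraction, the whole cylinder has area at most $C/(1-e^{-\gamma})$. Also, $\Gamma$ bounds a cone in $B$, and the image of this cone under $\varphi_i$ has area tending to zero. Stokes' theorem, with $i\to\infty$, gives
$$\Big|\oint_\Gamma\omega\Big|\le \frac{C\sup_B\|d\omega\|}{1-e^{-\gamma}}.$$
The chord has bounded length, so Eq. (7) follows.

Suppose a limit point $\bar x$ is not stationary. Up to a reflection, some coordinate $j$ has $V_j(\bar x)<0$, with $\bar x_j$ below its upper endpoint. Then $\dot x_j\ge c>0$ in a neighborhood of $\bar x$. Take $\omega=\chi\,dx_j$, where $\chi\ge0$ is supported in this neighborhood and $\chi(\bar x)=1$. The speed is bounded, so the trajectory spends infinite time in $\{\chi\ge\frac12\}$. Thus $\int_0^T\chi\,\dot x_j\,dt\to\infty$, contradicting Eq. (7). ∎

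## C Proof of Theorem 2

### C.1 The Free Flow

A latent coordinate that has left the box needs time to return. We use coordinates 1 and 2 as two such delays, which switch the remaining $b=d-2$ coordinates on and off.

**Construction.** For a vertex $m$, let $Z=(b-1)/b$ if exactly one of $m_3,\dots,m_d$ equals 1, and $Z=0$ otherwise. Put $c=0.2-\zeta$ and
$$\Phi_1=\sqrt\epsilon\,(Z-0.2\epsilon),\qquad \Phi_2=\sqrt\epsilon\,(0.4\epsilon-Z),$$
$$\Phi_j=\frac{(1+\epsilon)Z-\epsilon^2c+\frac12\sqrt\epsilon\,(m_2-m_1)}{b-1}\qquad(j\ge3).$$
We choose $d$ large, then $\zeta\in(0,0.01]$ small, and then $\epsilon$ small. As $\epsilon\to0$, the Lipschitz constant of $\Phi$ tends to $b^{-1/2}$ and its largest entry tends to $1/b$. Since $d(b^{-1/2}+4/b)^2\to1$, Lemma 3 gives a loss with $D\le\Delta$.

The upper faces of the cube are never reached, because $\Psi_j<\frac12$ for all $j$. The coordinates $j\ge3$ stay equal. Write
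$$u_j=\frac{\epsilon U}{b-1}\ \ (j\ge3),\qquad y=U^+,\qquad u_i=\sqrt\epsilon\,w_i,\quad r_i=\frac{w_i^+}{\epsilon}\ \ (i=1,2).$$
Then $\mathbb EZ=\epsilon g(y)$, where $g(y)=y(1-\epsilon y/(b-1))^{b-1}$. Let $h=((1+\epsilon)g-y)/\epsilon$. In the time $s=\epsilon t$, Eq. (2) becomes
$$U'=h(y)-c+\tfrac12(r_2-r_1),\qquad w_1'=g(y)-0.2-r_1,\qquad w_2'=0.4-g(y)-r_2. \tag{8}$$
We have $g\le y$, $h\le y$ and $g(0)=h(0)=0$. Moreover, $g\to y$ and $h\to y-y^2$ in $C^1[0,2]$ as $\epsilon\to0$. Hence, for small $\epsilon$,
$$h-c+\tfrac12(0.4-g)\ge\zeta+0.05y\quad\text{on }[0,0.4], \tag{9}$$
$$h-c\ge0.03\quad\text{on }[0.4,0.5], \tag{10}$$
$$h-c-\tfrac12(g-0.2)\le-0.02\quad\text{on }[0,2]. \tag{11}$$
By Eq. (8), the region $\{y\le2,\ w_1\le1,\ r_2\le0.4\}$ is forward invariant. Call a state in this region *low* if $U\le0$ and $w_1\le0$. Call it *high* if $w_1\ge0$ and $w_2\le-100$.

**A high state leads to a low state.** Since $w_2'\le0.4$, we have $r_2=0$ for the next 250 time units. The quantity $U-w_1/2$ starts at most at $2$. During this period it decreases at rate at least $0.02$, by Eq. (11). Since $w_1\le1$, we have $U\le0$ from time 125 to time 250. There $w_1'\le-0.2$, so the state is low at time 130.

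**A low state leads to a high state.** Start in a low state at time $s_0$. Immediately afterwards $w_1<0$. Until $w_1$ returns to zero we have $r_1=0$, so it suffices to follow Eq. (8) with $r_1$ deleted. The bounds $y\le2$ and $r_2\le0.4$ also hold for this system.

While $y\le0.4$, Eq. (9) shows that $W=U+w_2/2$ satisfies $W'\ge\zeta+0.05y$. Since $w_2\le0.4\epsilon$, the value $y=0.4$ is first reached at a finite time $s_2$.

Let $s_1=\inf\{s\ge s_0:U(s)>0\}$. At $s_1$ we have $U=0$ and $U'\ge0$, which forces $w_2>0$. Thus $W(s_1)\ge0$ and $W(s_2)\le0.5$, so $\int_{s_1}^{s_2}y\,ds\le10$.

Next, $U'\le y+\zeta$ gives $y\le\zeta e^{s-s_1}$ for $s\ge s_1$. Put $T=\log(0.4/\zeta)$. Then $s_2\ge s_1+T$, and $y<0.2$ up to time $s_1+T-1$. Consequently $w_1<0$ on $(s_0,s_1+T-1]$. For small $\zeta$ we also have
$$w_1\le10-0.2(T-1)<0\quad\text{on }[s_1+T-1,\,s_2].$$

By Eq. (10), from time $s_2+4$ onwards we have $y\ge0.5$, and hence $g\ge0.45$. Therefore $w_1$ first returns to zero at a finite time $s_3$. Since $w_1'\le2$, we have $s_3-s_2\ge0.1T-6$. On $[s_2+4,s_3]$ we have $w_2'\le-0.05$. For small $\zeta$ this gives $w_2(s_3)\le-100$, so the state at $s_3$ is high.

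**Initialization.** The binary initial point is low. We show that the signed initial point leads to a high state.

Return to the time $t$. Put $\lambda=\epsilon y$ and $q=\mathbb EZ=\lambda(1-\lambda/(b-1))^{b-1}$, so that $\lambda-\lambda^2\le q\le\lambda e^{-\lambda}$. Initially $\lambda=(b-1)/2$ and $w_i=1/(2\sqrt\epsilon)$. While $\lambda>0$,
$$\dot\lambda=q-\lambda+O(\sqrt\epsilon),\qquad \dot w_1=q-0.2\epsilon-w_1^+,\qquad \dot w_2=0.4\epsilon-q-w_2^+.$$
While $\lambda\ge\epsilon^{1/5}$, we get $-2\lambda^2\le\dot\lambda\le-\epsilon^{2/5}/3$. So $\lambda$ reaches $\epsilon^{1/10}$ at a time $t_1\ge\epsilon^{-1/10}/3$. It then reaches $\epsilon^{1/5}$ at a time $t_2$, with
$$\int_{t_1}^{t_2}\lambda\,dt\ge\tfrac1{20}\log(1/\epsilon).$$
Since $\dot w_i\le\frac12-w_i^+$, both $w_i$ are at most 1 from time $t_1$ onwards. On $[t_1,t_2]$ we have $\dot w_2\le-\lambda/2$, so $w_2(t_2)\le-100$ for small $\epsilon$.

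The function $q$ is unimodal, so $q\ge\epsilon$ on $[2\epsilon,(b-1)/2]$ for small $\epsilon$. Thus $w_1\ge0$ and $w_2$ decreases for as long as $\lambda\ge2\epsilon$. In this range, after $t_2$ we have $x_2=0$ and
$$\dot\lambda\le(1+\epsilon)\lambda e^{-\lambda}-\lambda-\epsilon^2c\le-\epsilon^2c.$$
Hence $\lambda$ reaches $2\epsilon$, and the state is then high.

**Conclusion.** From either initial point, $y$ travels from $0$ to $0.4$ at arbitrarily late times. Some limit point therefore has $y=0.1$. If it were stationary, it would satisfy $r_1=0$, $r_2=0.4-g$ and $h-c+r_2/2=0$. This contradicts Eq. (9). ∎

### C.2 The Clipped Flow

Apply Lemma 4 with $r=2$ and
$$\phi=(I+\epsilon A)\phi^0-\sigma\epsilon A\mathbf 1,\qquad A=\begin{pmatrix}2&-3\\3&-1\end{pmatrix},\qquad 0\le\sigma\le1.$$
Fix $\epsilon$ small enough that $2\|I+\epsilon A\|^2<\Delta$, $\|\phi\|\le2$ and $(1+2\epsilon)^{3/2}<1+3.5\epsilon$. Then fix $d$ large, so that $D\le\Delta$ and $b\ge3$. The reduced field is
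$$f(\lambda)=(I+\epsilon A)P(\lambda)-\lambda-\sigma\epsilon A\mathbf 1.$$
Its stationary points have $\lambda_i\le2<b$.

First let $\sigma=0$. We claim that the origin is the only stationary point.

- If $\lambda_2=0<\lambda_1$, then $f_2=3\epsilon P_1>0$.
- If $\lambda_1=0<\lambda_2$, then $f_2=(1-\epsilon)P_2-\lambda_2<0$.
- If both are positive, write $\lambda_i=(1+\epsilon t_i)P_i$ with $t_i\ge0$. Then $f=0$ makes $A-\mathrm{diag}(t_1,t_2)$ singular, that is, $(2-t_1)(1+t_2)=9$. This requires $t_1<2$ and $t_2\ge3.5$. But $P_1/\lambda_1=(1-\lambda_1/b)^{b-1}(1-\lambda_2/b)^b$, and symmetrically for $P_2$. Hence $1+\epsilon t_2\le(1+\epsilon t_1)^{b/(b-1)}<1+3.5\epsilon$, a contradiction.

By compactness, all stationary points tend to the origin as $\sigma\downarrow0$. Near the origin,
$$f(\lambda)=\epsilon A(\lambda-\sigma\mathbf 1)+O(\|\lambda\|^2).$$
For $\sigma>0$, this gives $f_1>0$ when $\lambda_2=0$, and $f_2<0$ when $\lambda_1=0$. So for small $\sigma>0$ no boundary point is stationary. By the inverse function theorem, there is exactly one stationary point, $\lambda^*=\sigma\mathbf 1+O(\sigma^2)$.

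The Jacobian at $\lambda^*$ is close to $\epsilon A$, whose eigenvalues have real part $\epsilon/2>0$. Hence there are arbitrarily small ellipses around $\lambda^*$ on which $f$ points strictly outwards. Neither initial point equals $\lambda^*$, so the trajectory stays outside one of these ellipses. No limit point is stationary. ∎

## D Proof of Theorem 3

By approximation, we may assume that $f$ is a polynomial. Let $r=k+1$, and fix $a>0$ with $re^{2a}<\Delta$. Identify $\mathbb R^k$ isometrically with $\mathbf 1^\perp\subset\mathbb R^r$, and let $Q$ be the orthogonal projection onto it. Write
$$\lambda=\frac sr\mathbf 1+\xi,\qquad \xi=\rho z\in\mathbf 1^\perp,\qquad \rho=\frac a{2r}.$$
On the hyperplane $s=a$, multiplying monomials by powers of $s/a$ makes any polynomial homogeneous. So on this hyperplane $\rho f(z)=\sum_{|M|=q}c_M\lambda^M$, for some $q$ and some vectors $c_M\in\mathbf 1^\perp$. Put $\psi(M)=e^aM!\,c_M$ for $|M|=q$, and $\psi(M)=0$ otherwise. Apply Lemma 4 to
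$$\phi=\frac ar\mathbf 1+e^aQ\phi^0+\delta\psi,\qquad 0<\delta\le1.$$
Here $\Lambda=e^a+O(\delta)$, so $D\le\Delta$ for small $\delta$ and large $d$. In the interior, the reduced flow is
$$\dot s=a-s,\qquad \dot\xi=-\xi+e^aQP(\lambda)+\delta\,\mathbb E\psi(N). \tag{12}$$

**Parts (a) and (b).** Let $\mathcal A$ consist of the block-constant points with $s=a$ and spare coordinates $1/d$. The map $\Psi$ takes values in $\mathcal A$, and $\dot x=\Psi-x$ in the interior. This proves tangency and part (b). Points of $\mathcal A$ with $\|z\|\le1$ have $a/(2r)\le\lambda_i\le a$, so they are interior.

As $b\to\infty$, $\Pr(N=M)\to e^{-s}\lambda^M/M!$ in $C^1$ on bounded sets. On $s=a$, the second field in Eq. (12) therefore converges in $C^1$ to $-\xi+\xi+\delta\rho f(z)$. For fixed $\delta$ and large $d$, this proves part (a).

**Part (c).** All constants below are independent of $b$ and $\delta$. Let $N'$ be the counts with one coordinate of block $i$ omitted. For any function $\chi$,
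$$\partial_{\lambda_i}\mathbb E\chi(N)=\mathbb E[\chi(N'+e_i)-\chi(N')].$$
So the field in Eq. (12) is uniformly Lipschitz. Also $\|\partial_{\lambda_i}P\|\le2\Pr(|N'|\le1)$, which tends to zero as $s\to\infty$, uniformly in $b$, by Chebyshev's inequality. By symmetry, $QP=0$ when $\xi=0$. Therefore
$$\|\dot\xi\|\le C\|\xi\|+C\delta,$$
and there is $s_0>a$ such that $e^a\|QP\|\le\|\xi\|/2$ whenever $s\ge s_0$.

Fix $\sigma\in(0,\min\{a/4,\,s_0-a\})$. Let $t_0$ be the first time at which $|s-a|=\sigma$. Both initial points have $\xi=0$.

- For binary masks, $s=a(1-e^{-t})$, and $t_0$ does not depend on $b$ or $\delta$. Grönwall's inequality gives $\|\xi\|\le\delta(e^{Ct}-1)\le C_\sigma\delta s$ on $[0,t_0]$.
- For signed masks, $s$ decreases from $rb/2$. Until $s=s_0$, we have $\|\xi\|\le2\delta\sup\|\psi\|$. The remaining time to $t_0$ does not depend on $b$ or $\delta$. So $\|\xi\|\le C_\sigma\delta$ on $[0,t_0]$.

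In both cases, for small $\delta$ the solution is interior on $(0,t_0]$. Both flows therefore coincide with it, and $\|z(t_0)\|\le\epsilon/2$.

After $t_0$, the solution stays interior while $\|z\|<1$. Its field differs from the field on $s=a$ by $O(|s-a|)=O(\sigma e^{-(t-t_0)})$. Choosing $\sigma$ first, then $\delta$, and then $d$ completes the proof. ∎

## E Proof of Proposition 1

The forward point still has mean $x$, so the mean gradient has the form $x-\Psi_p(x)$. Put $z=x-x'$ and condition on the set $R$ of masked coordinates. By the argument of Lemma 1, the conditional means of $\nabla G$ at $x$ and $x'$ differ by at most $\theta(\|z_R\|_1+\|z_{R^c}\|)$. Averaging over $R$ gives
$$\|\Psi_p(x)-\Psi_p(x')\|\le\theta\big(p\sqrt d+\sqrt{1-p}\big)\|z\|.$$
The proof of Theorem 1(a) now gives the first claim.

For the second claim, pick $\theta'<\theta$ with $\theta'(p\sqrt d+1-p)>1$. On a small ball around $0$, prescribe the values and gradients of $\frac{\theta'}2\|x\|^2$. At each $e_j$, prescribe the value $\theta'/(2\sqrt d)$ and the gradient $\theta'\mathbf 1/\sqrt d$.

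The left side of Eq. (4) vanishes for pairs within the ball, for pairs $(e_i,e_j)$, and for pairs $(0,e_j)$. In each case the right side is positive for distinct points. By continuity, Eq. (4) holds for all pairs if the ball is small enough. Extend these data to $G$, and average $G$ over coordinate permutations. Then $\nabla F(0)=0$, and $\Psi_p$ maps the diagonal of $B$ to multiples of $\mathbf 1$.

At $x=t\mathbf 1$, each forward coordinate equals $1$, $t$ or $0$ with probabilities $pt$, $1-p$ and $p(1-t)$. Separating the cases of no ones, a single one and several ones gives
$$\Psi_p(t\mathbf 1)=\theta'(1-p+p\sqrt d)\,t\mathbf 1+O(t^2).$$
So $0$ repels along the diagonal. By the intermediate value theorem, $\Pi\Psi_p$ fixes $t\mathbf 1$ for some $t\in(0,1]$. ∎

## F Proof of Theorem 4

### F.1 Signed Masks with Uniform Noise

After scaling, take the $n_j$ uniform on $[0,1]$. Put $c_0=1/50$ and $\delta=d^{-1/4}$. The hypothesis says that $\theta\le c_0d^{-3/8}$, or equivalently $\theta^2\sqrt d\le c_0^2\delta$.

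Let $a=\nabla G(0)$, which does not depend on the noise. By Hoeffding's inequality, with probability at least $1-e^{-2\sqrt d}$, at most $5\delta d$ indices satisfy $\big||a_j|-n_j\big|\le2\delta$. We work on this event.

Let $x^*$ be stationary and put $y=\Psi(x^*)$. Then $x^*=\Pi y$ and $\|y-a\|\le\theta\sqrt d$. Partition the indices into
$$J_+=\{j:|y_j|>n_j+\delta\},\qquad J_-=\{j:|y_j|<n_j-\delta\},$$
and the remaining set $J_0$. At most $\theta^2d/\delta^2\le d^{3/4}$ indices have $|y_j-a_j|>\delta$. Hence $|J_0|\le6d^{3/4}$.

For $x\in B$, put $z=x-x^*$. Since $\langle x^*-y,z\rangle=\sum_j(|y_j|-n_j)^+|z_j|$, we have
$$\langle V(x),z\rangle\ge\|z\|^2+\delta\|z_{J_+}\|_1-\|z\|\,\|\Psi(x)-\Psi(x^*)\|. \tag{13}$$
We show that the right side is at least $\|z\|^2/2$. Lemma 2 then finishes the proof.

**Case $\|z\|\ge\delta$.** Couple the two masks so that they differ in coordinate $j$ with probability $|z_j|/(2n_j)$. The mean squared distance between the vertices is then at most $2\|z\|_1$. Hence
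$$\|\Psi(x)-\Psi(x^*)\|\le\theta\big(2\sqrt d\,\|z\|\big)^{1/2}\le\sqrt2\,c_0\|z\|.$$

**Case $\|z\|<\delta$.** Move from $x^*$ to $x$ one group of coordinates at a time. By Lemma 1, the group $J_0$ changes $\Psi$ by at most $\sqrt6\,c_0\|z\|$. The group $J_+$ changes it by at most $\theta\|z_{J_+}\|_1$, which is absorbed by the middle term of Eq. (13).

Split $J_-$ into the groups $I_\rho=\{j\in J_-:\rho/2<n_j\le\rho\}$, where $\rho=1,\frac12,\frac14,\dots$. On $I_\rho$,
$$v_j:=n_j^2-y_j^2\ge\delta n_j\ge\max\{\delta^2,\delta\rho/2\}.$$
In particular $\sum_{I_\rho}z_j^2/v_j\le1$. So the $\chi^2$-divergence of the new law of this group from its old law is
$$\prod_{j\in I_\rho}\Big(1+\frac{z_j^2}{v_j}\Big)-1\le2\sum_{j\in I_\rho}\frac{z_j^2}{v_j}\le\frac{4\|z\|^2}{\delta\rho}. \tag{14}$$

Fix a unit vector $e$. Let $f$ be the conditional mean of $\langle e,\nabla G(\mathcal S)\rangle$ given the coordinates in $I_\rho$. It is $\theta$-Lipschitz. Under the old law, let $M$ be a median of $f$, and let $h$ be the Hamming distance to $\{f\le M\}$.

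The Efron–Stein inequality gives $\operatorname{Var}h\le d/4$. Since $\Pr(h=0)\ge\frac12$, it follows that $\mathbb Eh\le\sqrt d$. Also $((f-M)^+)^2\le4\theta^2\rho^2h$. The same argument applies to $-f$, so $\operatorname{Var}f\le8\theta^2\rho^2\sqrt d$.

By the Cauchy–Schwarz inequality and Eq. (14), the group $I_\rho$ changes $\Psi$ by at most
$$\big(32\rho\,\theta^2\sqrt d/\delta\big)^{1/2}\|z\|\le6c_0\sqrt\rho\,\|z\|.$$
Summing over $\rho$ and adding the contribution of $J_0$ gives at most $23c_0\|z\|\le\|z\|/2$. ∎

### F.2 Binary Masks

Let $v=\mathbf 1/\sqrt d$ and $\hat x=x/\|x\|$. Here $G=\frac\theta3\langle v,x\rangle\|x\|$, and
$$\nabla G=\tfrac\theta3\big(\|x\|v+\langle v,x\rangle\hat x\big),\qquad \nabla G(0)=0.$$
Away from $0$, the Hessian is $\frac\theta3\big(v\hat x^\top+\hat xv^\top+\langle v,\hat x\rangle(I-\hat x\hat x^\top)\big)$, which has norm at most $\theta$. So Assumption 1 holds, and $0$ is both the minimizer and a stationary point.

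With probability at least $1-e^{-d/18}$, the set $J=\{j:n_j>0\}$ has at least $d/3$ elements. For small $t>0$, let $C_t$ be the set of $x\in B$ with $x_j\ge t$ on $J$ and $x_j=0$ elsewhere. On $C_t$, the quantity $\mathbb E\|\mathcal S(x)\|$ increases in each coordinate. Counting masks with a single one shows that it is at least $t|J|-O(t^2)$. Hence, for all $j$,
$$\Psi_j(x)\ge\frac\theta{3\sqrt d}\,\mathbb E\|\mathcal S(x)\|\ge\frac{\sqrt D}9\,t-O(t^2)\ge t.$$
Thus $\Pi\Psi$ maps $C_t$ into itself, and Brouwer's theorem gives a nonzero stationary point. ∎

### F.3 Arbitrary Noise

Pick $\alpha\ne0$ in the support of the noise law. Let $J$ be the rotation of $\mathbb R^2$ by a right angle, let $\|z_0\|=\frac14$, and put
$$f(z)=\big(\tfrac1{16}-\|z-z_0\|^2\big)(z-z_0)+J(z-z_0).$$
This field has an attracting circle through $0$. Apply Theorem 3 with $\Delta=4$, small $\epsilon$ and noise $\alpha\mathbf 1$. Choose its dimension $d_0$ so large that the condition number is at most $\kappa$.

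Define
$$\mathcal U=\Big\{x:\ \mathrm{dist}(x,\mathcal A)\le\sigma,\ \ \big|\|z-z_0\|-\tfrac14\big|\le\tfrac18\Big\},$$
and define $\mathcal U'$ by halving both bounds. For small $\sigma$, the set $\mathcal U$ is interior, and $\dot z/\delta$ is within $2\epsilon$ of $f(z)$ on it. So $\mathcal U$ is forward invariant, is carried into $\mathcal U'$ at all large times, and has angular velocity at least $\delta/2$ around $z_0$.

By Theorem 3(c), after $t_0$ the trajectory from $0$ keeps $\big|\|z-z_0\|-\frac14\big|\le\frac1{32}+\epsilon$. Indeed, between $\frac1{32}$ and $\frac18$ this quantity grows at rate at most $\|e(t)\|$. By Theorem 3(b), the trajectory therefore enters $\mathcal U$.

We can now fix $T$ such that the time-$T$ free flow maps $\{0\}\cup\mathcal U$ into $\mathcal U'$, and every trajectory in $\mathcal U$ makes a full turn in time $T$.

Run Eq. (1) with a noise vector near $\alpha\mathbf 1$, and interpolate the iterates in the time $\sum\eta_\tau$. There are three sources of error relative to this flow.

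- The field $u\mapsto V(\Pi u)$ depends continuously on the noise, uniformly in $u$.
- Each step size is at most $\sqrt c$.
- By Doob's inequality, with probability at least $\frac12$ the martingale $\sum_\tau\eta_\tau\big(\nabla F(\mathcal S(u_\tau))-V(\Pi u_\tau)\big)$ is $O(\sqrt c)$ at all times.

Take $c$ and the noise neighborhood small. On the last event, Grönwall's inequality keeps the iterates uniformly close, on every window of length $T$, to the flow restarted at the beginning of that window. By induction, every window after the first starts in $\mathcal U$ and closely follows a full turn. Hence some coordinate of $\Pi u_\tau$ oscillates forever by a fixed amount.

The noise neighborhood has positive probability. So this oscillation occurs with probability at least some $p_0>0$ that does not depend on the step sizes.

Finally, sum $\lfloor d/d_0\rfloor$ copies of this loss on disjoint sets of coordinates, and add $x_j^2/2$ for each remaining coordinate. The condition number is still at most $\kappa$, and the copies evolve independently. A Chernoff bound, with a smaller $c$, completes the proof. ∎

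## G Proof of Lemmas

### G.1 Proof of Lemma 1

The map $\Psi$ is affine in $x_j$. Its derivative $\partial_j\Psi$ is an average of difference quotients of $\nabla G$ along edges of $B$ in direction $j$. Each quotient has norm at most $\theta$. The other two claims follow by summing over $j$. ∎

### G.2 Proof of Lemma 2

A stationary $x$ has $\langle V(x),x-x^*\rangle\le0$, so $x=x^*$ by Eq. (5). Along the clipped flow, $\frac d{dt}\|x-x^*\|^2\le-2\nu\|x-x^*\|^2$.

For the free flow, let
$$\mathcal E(u)=\tfrac12\|u-x^*\|^2-\tfrac12\|u-\Pi u\|^2\ge0.$$
Then $\nabla\mathcal E=\Pi u-x^*$, so $\dot{\mathcal E}\le-\nu\|x-x^*\|^2$. Thus $\int_0^\infty\|x-x^*\|^2dt<\infty$. Since $x(t)$ is Lipschitz in $t$, it converges to $x^*$. ∎

### G.3 Proof of Lemma 3

Take $g=0$ and $\theta=\ell+4\beta$. Two vertices at Hamming distance $h$ satisfy $\|x-y\|_1=\|x-y\|^2=h$. The left side of Eq. (4) is therefore at most $\beta h$. The right side is at least
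$$\frac h4\Big(\theta-\frac{\ell^2}\theta\Big)\ge\frac h4(\theta-\ell)=\beta h.$$
The extension theorem applies. ∎

### G.4 Proof of Lemma 4

Put $\Phi_j=\phi_i(N)/b$ on block $i$, and $\Phi_j=1/d$ on the spare coordinates. For vertices $m,m'$ with counts $N,N'$,
$$\|\Phi(m)-\Phi(m')\|^2=\frac{\|\phi(N)-\phi(N')\|^2}b\le\frac{\Lambda^2}b\|m-m'\|^2.$$
Lemma 3 gives $\theta\le\Lambda/\sqrt b+4\max\{R,1\}/b$. For large $d$ this is less than 1, and $\theta^2d\le r\Lambda^2+o(1)$. ∎
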